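\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Lower Bounds on the Conditioning of Generalized QR Factorization in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atcheson's QR factorization for a norm on $\R^m$ has a factor $Q$ whose condition number $\kappa(Q)$ is bounded independently of the input. The bound is exponential in $m$, and I study which norms allow a better one. For every norm I prove that the worst case of $\kappa(Q)$ is at least $\frac12e^{c\tau^2}\ge\frac12e^{cd}$. Here $\tau$ is the larger of the Gaussian type 2 and cotype 2 constants, $d$ is the Banach--Mazur distance to Euclidean space, and $c>0$ is absolute. The order $\tau^2$ is optimal. I also prove that, among norms on finitely supported real sequences that are invariant under permutations and sign changes, only the multiples of $\ell^2$ avoid exponential worst-case growth in $m$. This covers norms arbitrarily close to $\ell^2$. Both lower bounds hold on open sets of inputs, however ties between minimizers are broken, and with column pivoting.
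\end{abstract}

\section{Introduction}

Atcheson \cite{At} extended QR factorization to an arbitrary norm on $\R^m$ by replacing each orthogonal projection in the Gram--Schmidt process with a best approximation. The factor $Q$ need not be orthogonal, but it satisfies
\begin{equation}\label{eq:source}
\|Qx\|\ge 2^{-m}\|x\|_\infty ,
\end{equation}
and so $\kappa(Q)=\|Q\|\|Q^{-1}\|$ is bounded independently of the input. The experiments in \cite{At} show roughly linear growth in $m$. Remark 2.9 there suggests that particular norms may admit much better bounds, as $\ell^2$ does. The question here is which norms those can be.

Two kinds of earlier result bear on it. The first is specific to $\ell^\infty$, where exponential growth is familiar from Gaussian elimination and empirical interpolation \cite{MNPP}. Dereventsov and Webster \cite{DW} extended empirical interpolation to Banach spaces, using the same products of projections that appear below, and noted that their norms can reach $2^n$ after $n$ steps. The second kind applies to all norms. A well-conditioned $Q$ supplies bounded projections onto the spans of the leading columns. The complemented subspace theorem of Lindenstrauss and Tzafriri \cite{LT}, in the finite-dimensional form of Figiel, Lindenstrauss and Milman \cite{FLM}, therefore gives a lower bound that grows with the distance $d$ to Euclidean space. That argument cannot give more than $d$, because every subspace has a projection of norm at most $d$.

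Theorem \ref{thm:all} gives a lower bound exponential in $d$ for every norm. In particular, a polynomial worst-case bound for the algorithm forces $d=O(\log m)$. Theorem \ref{thm:sym} shows that for symmetric sequence norms even $d\le1+\varepsilon$ is not enough: the norm must be exactly Euclidean. Both rest on Theorem \ref{thm:product}, which says that the growth in a subspace and the growth in its quotient multiply. I close with a norm whose exponential growth no numerical experiment could detect.

\section{Main results}

I first recall the algorithm and state the two lower bounds. I then prove the product inequality, and derive each bound from it through a sequence of lemmas. Scalars are real and arithmetic is exact.

\begin{algorithm}[Generalized QR factorization \cite{At}]\label{alg:qr}
Let $X=(\R^m,\|\cdot\|)$ and let $A$ be invertible with columns $A_k$. Put $V_k=\operatorname{span}(A_1,\dots,A_k)$ and $V_0=\{0\}$. For $k=1,\dots,m$ choose a point $v_k\in V_{k-1}$ nearest to $A_k$, and set
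\[
\gamma_k=\|A_k-v_k\|,\qquad Q_k=(A_k-v_k)/\gamma_k .
\]
Then $A=QR$, where $R$ is upper triangular with diagonal entries $\gamma_k$.
\end{algorithm}

Nearest points need not be unique. I call any $Q$ obtained in this way an \emph{output}.

\begin{definition}
Let $X$ be a finite-dimensional normed space.
\begin{itemize}
\item The \emph{growth factor} $g(X)$ is the least $g$ such that $\|x\|_\infty\le g\|Qx\|$ for all $x$ and all outputs $Q$ of all inputs. It depends only on the isometry class of $X$. By convention $g(\{0\})=1$.
\item The distance $d(X)$ is the least $d$ such that $\|x\|\le|x|\le d\|x\|$ for some inner product norm $|\cdot|$.
\item The Gaussian type 2 and cotype 2 constants $T(X)$ and $C(X)$ are the least $T$ and $C$ such that
\[
C^{-2}\sum\|x_i\|^2\le\E\Big\|\sum\zeta_ix_i\Big\|^2\le T^2\sum\|x_i\|^2
\]
for all finite families in $X$, where the $\zeta_i$ are independent standard Gaussians. Put $\tau(X)=\max(T(X),C(X))$.
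\end{itemize}
\end{definition}

I use John's bound $d(X)\le\sqrt{\dim X}$ and Kwapie\'n's theorem \cite{Kw}, which gives
\[
\tau(X)\le d(X)\le T(X)C(X)\le\tau(X)^2 .
\]

\begin{theorem}[Lower bound for every norm]\label{thm:all}
There is an absolute constant $c>0$ such that every $X=(\R^m,\|\cdot\|)$ satisfies $g(X)\ge\frac12e^{2c\tau(X)^2}$. Moreover, there is a nonempty open set of inputs on which every output satisfies
\[
\kappa(Q)\ge\tfrac12e^{c\tau(X)^2}\ge\tfrac12e^{c\,d(X)} .
\]
\end{theorem}

\begin{remark}
The order $\tau^2$ cannot be raised. For $\ell^1$ we have $\tau^2\ge2m/\pi$, while \eqref{eq:source} gives $g\le2^m$ and $\kappa(Q)\le m2^m$.

The growth is caused by the algorithm. Write an optimal inner product norm as $|x|=\|Bx\|_2$ with $B$ upper triangular, and take a classical factorization $BA=Q'R'$. Then $A=(B^{-1}Q'B)(B^{-1}R')$. The second factor is upper triangular. The first is an isometry of $|\cdot|$, so its condition number in $X$ is at most $d(X)^2$.
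\end{remark}

Call a norm on the space $c_{00}$ of finitely supported sequences \emph{symmetric} if it is invariant under permutations and sign changes of coordinates. Examples are the $\ell^p$, Orlicz, Lorentz and top-$k$ norms, and their sums and maxima. Write $X_m$ for its restriction to $\R^m$.

\begin{theorem}[Only $\ell^2$ avoids exponential growth]\label{thm:sym}
Suppose that a symmetric norm on $c_{00}$ is not a multiple of $\|\cdot\|_2$. Then there is $\lambda>1$, depending on the norm, such that for all large $m$ there is a nonempty open set of $m\times m$ inputs on which every output satisfies $\kappa(Q)\ge\lambda^m$.
\end{theorem}

For multiples of $\|\cdot\|_2$ the algorithm is classical QR up to scale, and $\kappa(Q)=1$.

\subsection{A product inequality for the growth factor}

A \emph{chain} in $X$ is a possibly empty sequence $(q_k,f_k)_{k=1}^n$ in $X\times X^*$ with
\[
\|q_k\|=\|f_k\|=f_k(q_k)=1,\qquad f_k(q_j)=0\quad(j<k).
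\]
The matrix $(f_k(q_j))_{k,j}$ is unit upper triangular. Writing $qf$ for the map $x\mapsto f(x)q$, the \emph{projection of the chain} is
\[
P=(I-q_1f_1)\cdots(I-q_nf_n).
\]
It projects onto $\bigcap\ker f_k$ along the span of the $q_k$.

A chain in a subspace becomes a chain in $X$ when its functionals are extended by Hahn--Banach. A chain in a quotient becomes a chain in $X$ when its vectors are lifted with norm one. Hahn--Banach also shows that the columns of an output are the vectors of a chain. Conversely, the vectors of a chain of length $\dim X$ form an output when they are used as the input.

Let $\phi(Q)$ denote the dual norm of the first row of $Q^{-1}$.

\begin{lemma}[Growth in terms of chains]\label{lem:chain}
For $X\ne\{0\}$ we have $g(X)=\max\|P\|=\max\phi(Q)$, with the maxima taken over chains and outputs respectively. Furthermore:
\begin{enumerate}
\item[(a)] $g(X^*)=g(X)$.
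\item[(b)] If $E\ne\{0\}$ is a subspace, then $g(E)\le g(X)$, and $g(E)\le g(X/V)$ for some proper subspace $V$ of codimension at most $\dim E$.
\item[(c)] Every subspace is the range of a projection of norm at most $g(X)$.
\item[(d)] Some hyperplane $H$ satisfies $g(X)\le2g(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximum of $\|P\|$ exists by compactness. Given an output, let $P$ be the projection of the chain formed by its columns $k+1,\dots,m$. Then $P$ has range $V_k$ and $x_k=f_k(PQx)$. Hence $\phi(Q)\le g(X)\le\max\|P\|$.

Conversely, take a chain with $\|P\|$ maximal, and a unit vector $y$ with $\|Py\|=\|P\|$. Run the algorithm on a basis of the range of $P$ that starts with $Py$, and append the given chain. The result is an output $Q$ with $(Q^{-1}y)_1=\|P\|$. This proves the identities. It also proves (c), since any subspace can serve as $V_k$.

For (a), reverse a chain and exchange vectors with functionals. This replaces $P$ by $P^*$.

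For (b), take a maximizing chain in $E$. Its length is less than $\dim E$, since $P\ne0$. Extend it to $X$, and choose unit $y\in E$ and $\psi\in X^*$ with $\psi(Py)=g(E)$. Both the chain and $\psi$ descend to the quotient by $V=\ker\psi\cap\bigcap\ker f_k$.

For (d), the factor $I-q_nf_n$ has norm at most $2$ and maps into $H=\ker f_n$, and the other pairs restrict to a chain in $H$.
\end{proof}

\begin{theorem}[Product inequality]\label{thm:product}
For every subspace $V$ of a finite-dimensional normed space $X$,
\[
g(X)\ge\tfrac1{10}\,g(V)\,g(X/V).
\]
\end{theorem}

\begin{proof}
Assume that $V$ is nonzero and proper. Take maximizing chains in $V$ and in $X/V$. Regard them as chains $\mathcal C_1,\mathcal C_2$ in $X$, with projections $P_1,P_2$. Put $W=\ker P_1$ and $Z=P_2X$, so that $W\subset V\subset Z$.

Choose a unit vector $x$ such that $s=P_2x$ has distance $g(X/V)$ from $V$. Choose a unit functional $\psi$ such that $\varphi=\psi P_1$ has norm $g(V)$ on $V$. On the space $Y=Z/W$ we then have
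\[
\|s\|_Y\ge g(X/V),\qquad\|\varphi\|_{Y^*}\ge g(V).
\]
The concatenation $\mathcal C_1,\mathcal C_2$ is a chain whose projection satisfies $\psi(Px)=\varphi(s)$. If $(q,f)$ is a chain of length one in $Y$, lifted to $Z$ and extended to $X$, then $\mathcal C_1,(q,f),\mathcal C_2$ is also a chain. Its projection satisfies
\[
\psi(Px)=\varphi(s)-f(s)\varphi(q).
\]
It suffices to make one of these values at least $\frac1{10}\|s\|_Y\|\varphi\|_{Y^*}$ in modulus.

Work in $Y$, and rescale so that $\|s\|=\|\varphi\|=1$. We may assume $|\varphi(s)|<\frac1{10}$. Take a unit vector $y$ with $\varphi(y)=1$, and choose the sign in $w=y\pm2s$ so that $\|w\|\ge2$. Let $q=w/\|w\|$ and let $f$ be a norming functional of $q$. Then
\[
2|f(s)|\ge\|w\|-1\ge\frac{\|w\|}2,\qquad \varphi(q)\ge\frac4{5\|w\|}.
\]
Thus $|f(s)\varphi(q)|\ge\frac15$, and $|\varphi(s)-f(s)\varphi(q)|\ge\frac1{10}$.
\end{proof}

The last paragraph is a weak form of a theorem of Chica, Mart\'in and Mer\'i \cite{CMM}: a rank-one operator on a real Banach space has numerical radius at least $1/e$ times its norm.

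The next lemma turns one bad chain into an open set of bad inputs.

\begin{lemma}[Independence of tie-breaking]\label{lem:robust}
Let $X=(\R^m,\|\cdot\|)$.
\begin{enumerate}
\item[(a)] If $\lambda<g(X)$, there is a nonempty open set of inputs on which every output has $\phi(Q)>\lambda$.
\item[(b)] If $\lambda<\sqrt{g(X)}$, there is a nonempty open set of inputs on which every output has $\kappa(Q)>\lambda$.
\item[(c)] If the norms of spaces $X^{(i)}$ on $\R^m$ converge to that of $X$, then $g(X)\le\liminf g(X^{(i)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The outputs for $A$ are exactly the matrices $Q$ with unit columns for which $A^{-1}Q$ is upper triangular with diagonal $1/\gamma_k$. The distances $\gamma_k$ are continuous in the input and the norm. This gives a \emph{closedness property}: if inputs converge to an invertible input and norms converge to a norm, then any corresponding outputs have a subsequence converging to an output of the limiting problem. In particular (a) implies (c).

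For (a), fix $A$ with an output satisfying $\phi(Q)>\lambda$. Let $h_k$ be the functional on $V_k$ with kernel $V_{k-1}$ and $h_k(A_k)=1$. Let $F_k(A)$ be the set of its maximizers on the unit ball of $V_k$. The outputs form the product of the compact convex sets $F_k(A)$.

On this product $\det Q$ is constant. By Cramer's rule, $\phi$ is therefore convex in each column separately. A compact convex set is the closed convex hull of its exposed points, by Straszewicz's theorem. Changing one column at a time, we may assume that every $Q_k$ is an exposed point of $F_k(A)$. Choose open neighborhoods $O_k$ of $Q_k$ such that $\phi>\lambda$ on $\prod O_k$.

I construct, by induction on $k$, an input $A'$ whose first $k$ columns span $V_k$, whose other columns are those of $A$, and which has $F_j(A')\subset O_j$ for $j\le k$. By closedness, such inclusions persist under small changes of $A'$. For $k=1$ take $A$ itself.

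Given $A'$ for $k-1$, let $h$ expose $Q_k$ in $F_k(A)$, and put $h^t=h_k+th$ with $t>0$. A maximizer $q$ of $h^t$ on the unit ball of $V_k$ has $h(q)\ge h(Q_k)$ and $h_k(q)\ge h_k(Q_k)-O(t)$. Thus all maximizers tend to $Q_k$ as $t\to0$. For $j<k$ replace $A'_j$ by
\[
A'_j-\frac{h^t(A'_j)}{h^t(A_k)}A_k .
\]
For small $t$ this is a small change, and the new columns span $\ker h^t$ in $V_k$. This completes the induction, and the case $k=m$ proves (a).

For (b), put $E=e_1e_1^T$. Since $\|QEQ^{-1}\|=\phi(Q)$,
\[
\kappa(Q)\ge\max\big(\phi(Q)/\|E\|,\ \|E\|/\phi(Q)\big).
\]
If $\|E\|\le\sqrt{g(X)}$, apply (a). Otherwise let $A$ maximize $|\det A|$ among matrices with unit columns. Since $\gamma_k\le1$, each output for $A$ is also a maximizer, and Cramer's rule gives $\phi(Q)\le1$. Hence $\kappa(Q)>\sqrt{g(X)}$. Closedness extends this to nearby inputs.
\end{proof}

\subsection{Arbitrary norms}

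I use two further results from the literature. The first is the finite-dimensional complemented subspace theorem \cite{FLM}: if every subspace of $E$ is the range of a projection of norm at most $\lambda$, then $d(E)$ is bounded in terms of $\lambda$ alone. By Lemma \ref{lem:chain}(c), there is an absolute integer $D\ge2$ such that
\begin{equation}\label{eq:D}
g(E)\le40\quad\Longrightarrow\quad d(E)\le D .
\end{equation}

The second is Pisier's theorem \cite{Pi82}, \cite[Chapter 2]{Pi89}. If a Banach space $W$ does not contain the spaces $\ell^1_n$ with uniformly bounded distortion, then the map $F\mapsto\sum\zeta_i\E(\zeta_iF)$ has finite norm $K(W)$ on $L^2(W)$. For finite-dimensional $W$, duality gives $T(W^*)\le K(W)C(W)$.

Implied constants in this subsection are absolute. Call a space \emph{$k$-Euclidean} if each of its subspaces of dimension at most $k$ has $d\le D$. Put $t=D^8$.

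\begin{lemma}[A short filtration]\label{lem:filter}
There are an integer $L\le\log_2(2g(X))$, subspaces $X=Y_0\supset\dots\supset Y_L=\{0\}$, and numbers $k_0\le\dots\le k_{L-1}=\infty$ such that, for each $j<L$, the space $Y_j$ is $k_j$-Euclidean and $\dim(Y_j/Y_{j+1})\le k_j$.
\end{lemma}

\begin{proof}
If $g(Y_j)\le20$, put $k_j=\infty$ and $Y_{j+1}=\{0\}$, and stop. This is justified by \eqref{eq:D}.

Otherwise let $k_j$ be the least dimension of a subspace of $Y_j$ with $g>20$. By Lemma \ref{lem:chain}(d), all subspaces of dimension at most $k_j$ have $g\le40$, so $Y_j$ is $k_j$-Euclidean. Lemma \ref{lem:chain}(b) gives $Y_{j+1}\subset Y_j$ of codimension at most $k_j$ with $g(Y_j/Y_{j+1})>20$. Theorem \ref{thm:product} then gives $g(Y_j)\ge2g(Y_{j+1})$. Hence $2^{L-1}\le g(X)$. The $k_j$ are nondecreasing because the $Y_j$ are nested.
\end{proof}

\begin{lemma}[Locally Euclidean spaces]\label{lem:local}
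Suppose that $W$ is $k$-Euclidean, and that $\xi_1,\dots,\xi_n$ are independent, symmetric, square-integrable random vectors in $W$, with $n\le k^s$ for an integer $s\ge0$. Then
\begin{equation}\label{eq:local}
D^{-2s}\sum\E\|\xi_i\|^2\le\E\Big\|\sum\xi_i\Big\|^2\le D^{2s}\sum\E\|\xi_i\|^2 .
\end{equation}
If $W$ is $t$-Euclidean, then $K(W)=O(1)$, and each $r$-dimensional subspace $E$ of $W$ has $C(E)\le2Dr^{1/4}$.
\end{lemma}

\begin{proof}
For $s=1$, insert independent random signs, condition on the $\xi_i$, and apply the parallelogram law to a Euclidean norm on their span. Grouping the vectors and iterating gives \eqref{eq:local}. For $k=t$ we can choose $s$ with $D^{2s}\le D^2n^{1/4}$.

In particular, random signs $\epsilon_i$ satisfy
\[
\E\Big\|\sum_{i\le n}\epsilon_ix_i\Big\|^2\le D^2n^{1/4}\sum_{i\le n}\|x_i\|^2 .
\]
This inequality passes to the $\ell^2$-sum of any sequence of $t$-Euclidean spaces, and it excludes uniform copies of $\ell^1_n$. Pisier's theorem for that sum shows that $K$ is bounded along the sequence. Hence $K(W)=O(1)$.

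Finally, the cotype inequality for a family in $E$ depends only on the pair $\sum(x_i\otimes x_i,\|x_i\|^2)$. By Carath\'eodory's theorem for cones, the same pair arises from at most $r(r+1)/2+1\le2r^2$ rescaled members of the family. Thus $C(E)\le D(2r^2)^{1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $G=\log_2(2g(X))$. It suffices to show $\tau(X)=O(\sqrt G)$, since Lemma \ref{lem:robust}(b) and Kwapie\'n's theorem then give the remaining claims.

\emph{Cotype.} Take the filtration of Lemma \ref{lem:filter}. For a linear map $u:\R^n\to X$ and a standard Gaussian vector $\zeta$, put
\[
\sigma(u)=\Big(\sum\|ue_i\|^2\Big)^{1/2},\qquad \ell(u)=(\E\|u\zeta\|^2)^{1/2}.
\]
Then $\sigma(u)\le C(u\R^n)\,\ell(u)$, and $\ell(u\Pi)\le\ell(u)$ for orthogonal projections $\Pi$.

Let $H_j=u^{-1}(Y_j)$ for $j<L$, and $H_L=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $H_j\cap H_{j+1}^\perp$, and put $u_j=u\Pi_j$. Then $u=\sum u_j$, the map $u_j$ has rank at most $k_j$ and range in $Y_j$, and the vectors $u_j\zeta$ are independent. Split the sum as $u=u'+u''+u'''$ according to whether
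\[
k_j\le t,\qquad t<k_j\le L,\qquad\text{or}\qquad k_j>\max(t,L).
\]
The map $u'$ has rank at most $tL$, so John's bound gives $\sigma(u')\le\sqrt{tL}\,\ell(u)$. The map $u''$ has rank at most $L^2$ and a $t$-Euclidean range, so Lemma \ref{lem:local} gives $\sigma(u'')\le2D\sqrt L\,\ell(u)$. The terms of $u'''$ all take values in one $L$-Euclidean space, and the range of each has $d\le D$. Summing over these terms and using \eqref{eq:local} with $s=1$,
\[
\sigma(u''')\le D\sum\ell(u_j)\le D\sqrt L\Big(\sum\ell(u_j)^2\Big)^{1/2}\le D^2\sqrt L\,\ell(u).
\]
Therefore $C(X)=O(\sqrt G)$. By Lemma \ref{lem:chain}(a), also $C(X^*)=O(\sqrt G)$.

\emph{Type.} Apply Lemma \ref{lem:filter} to $X^*$, and let $W$ be the first $Y_j$ with $k_j>t$. Its annihilator $F\subset X$ has dimension $r\le tG$. Since $X/F=W^*$,
\[
T(X/F)\le K(W)\,C(X^*)=O(\sqrt G).
\]
Let $\xi=\sum\zeta_ix_i$ with $\sum\|x_i\|^2=1$, and put $\mu=\E\|\xi\|$. For each $y$, the variable $\|\xi-y\|$ is a $1$-Lipschitz function of $\zeta$. Its mean is at least $\mu$, by symmetry.

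Take a $\mu/2$-net of the ball of radius $2\mu$ in $F$ that contains $0$ and has at most $9^r$ points. Let $\Delta$ be the maximum of $\big|\|\xi-y\|-\E\|\xi-y\|\big|$ over the net. Gaussian concentration gives
\[
\E\Delta\le\sqrt{2\log(2\cdot9^r)}\le3\sqrt{r+1}.
\]
For $y\in F$ in the ball, $\|\xi-y\|\ge\mu/2-\Delta$. For $y\in F$ outside it, $\|\xi-y\|\ge2\mu-\|\xi\|\ge\mu-\Delta$. Hence
\[
\mu/2-3\sqrt{r+1}\le\E\operatorname{dist}(\xi,F)\le T(X/F),
\]
so $\mu=O(\sqrt G)$. The Gaussian Poincar\'e inequality gives $\E\|\xi\|^2\le\mu^2+1$, and thus $T(X)=O(\sqrt G)$.
\end{proof}

\subsection{Symmetric norms}

Fix a norm as in Theorem \ref{thm:sym}, scaled so that $\|e_1\|=1$. The quotient $X_{m+k}/X_m$ is isometric to $X_k$. So Theorem \ref{thm:product} and Lemma \ref{lem:chain}(b) give
\[
g(X_m)\ge\big(g(X_k)/10\big)^{\lfloor m/k\rfloor}.
\]
By Lemma \ref{lem:robust}(b), one $k$ with $g(X_k)>10$ proves the theorem. Throughout this subsection I therefore assume, for a contradiction, that
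\begin{equation}\label{eq:assume}
g(X_m)\le10\qquad\text{for all }m.
\end{equation}
Then $d(X_m)\le D$ by \eqref{eq:D}. Averaging the corresponding inner product over signed permutations gives
\begin{equation}\label{eq:equiv}
D^{-1}\|x\|_2\le\|x\|\le D\|x\|_2 .
\end{equation}

The plan is to build a chain from rearrangements of a single vector and its norming functional. Extra Euclidean coordinates will enforce the equations $f_k(q_j)=0$ exactly.

\begin{lemma}[Adding Euclidean coordinates]\label{lem:limit}
There is a norm $N(x,h)$ on $c_{00}\times c_{00}$ with $N(x,0)=\|x\|$ that is symmetric in $x$ and depends on $h$ only through $\|h\|_2$. Every section $(\R^p\times\R^n,N)$ has $g\le10$.
\end{lemma}

\begin{proof}
Let $\zeta^1,\zeta^2,\dots$ be independent standard Gaussian sequences, and put $G_kh=k^{-1/2}(\langle\zeta^i,h\rangle)_{i\le k}$. Almost surely, for every $h\in c_{00}$, the empirical distribution of the numbers $\langle\zeta^i,h\rangle$, $i\le k$, converges in quadratic Wasserstein distance to the centered normal law of variance $\|h\|_2^2$. For rational $h$ this is the law of large numbers. It extends to all $h$ because the $G_k$ are uniformly bounded on each $\R^n$. Fix such a realization.

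Then $\|G_kh\|_2\to\|h\|_2$. If $\|h\|_2=\|h'\|_2$, the increasing rearrangements of $G_kh$ and $G_kh'$ differ by $o(1)$ in $\ell^2$. Define $N(x,h)$ as the limit along a free ultrafilter of the norm of the concatenation $(x,G_kh)$. By \eqref{eq:equiv}, this is a norm with the stated invariances. On each section it is a limit of norms of subspaces of the spaces $X_m$. Now apply \eqref{eq:assume} and Lemmas \ref{lem:chain}(b) and \ref{lem:robust}(c).
\end{proof}

Let $N_*$ be the dual norm. Call $(z,z^*)$ \emph{matched} if
\[
\langle z,z^*\rangle=N(z)^2=N_*(z^*)^2,
\]
that is, if $z^*$ is a subgradient of $\frac12N^2$ at $z$. A matched pair stays matched when both vectors are padded with zeros, or moved by the same symmetry from Lemma \ref{lem:limit}. Corresponding coordinates of $z$ and $z^*$ have nonnegative product, since otherwise a sign change would increase the pairing.

I use Moreau's decomposition \cite{Mo}, which needs no smoothness of the norm. On each section, every $w$ is uniquely a sum $z+z^*$ of a matched pair. Both summands are $1$-Lipschitz functions of $w$ in $\ell^2$, and $z^*=\nabla\Phi(w)$ for a $C^1$ function $\Phi$. By uniqueness, the decomposition commutes with the symmetries and with padding.

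\begin{lemma}[A non-Euclidean pair]\label{lem:pair}
For some $p$ there is a matched pair $(a,\alpha),(b,\beta)\in\R^p\times\R$ such that $a$ and $b$ are linearly independent, $\alpha,\beta>0$, and $\langle a,b\rangle+\alpha\beta=1$.
\end{lemma}

\begin{proof}
Choose $p$ so that the norm of $X_p$ is not a multiple of $\|\cdot\|_2$. Write the decomposition as $(y,s)=(a,\alpha)+(b,\beta)$. At some point $(y_0,0)$ the vectors $a,b$ are independent. Otherwise $\frac12\|\cdot\|^2$ would have a unique, radial subgradient at every nonzero point, and would be constant on Euclidean spheres.

Let $O$ be the open set of $(y,s)$ with $s>0$ and $a,b$ independent. Suppose that $\alpha\beta=0$ throughout $O$. Since $\alpha+\beta=s$, continuity shows that near each point of $O$ either $\beta\equiv0$ or $\beta\equiv s$. As $\beta=\partial_s\Phi$, the function $\Phi$ is locally a function of $y$ plus a function of $s$. Thus $b=\nabla_y\Phi$ and $a=y-b$ are locally independent of $s$.

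The point $(y_0,s)$ lies in $O$ for small $s>0$, and $a,b$ stay constant as long as it remains there. By continuity it remains there for all $s>0$. Along this ray
\[
N(a,\alpha)^2=N_*(b,\beta)^2=\langle a,b\rangle
\]
is constant, although $\alpha+\beta=s\to\infty$. This is impossible. So $\alpha\beta>0$ at some point of $O$, and rescaling finishes the proof.
\end{proof}

The next lemma is a matrix model of the chain. It uses the Hilbert matrix, the classical example showing that triangular truncation is unbounded \cite{KP}.

\begin{lemma}[A nearly singular triangular matrix]\label{lem:model}
Suppose that $a,b\in\R^p$ are independent, $\mu,\nu\ge0$ and $\mu+\nu=1$. Put $v=\mu b-\nu a$ and $\theta=\|v\|_2^2>0$. For every $\eta>0$ there are square matrices $\Omega_1,\dots,\Omega_p$ and a symmetric $W\succeq\frac\theta2I$ such that
\[
U=\sum_{i=1}^p(b_iI+\nu\Omega_i)^T(a_iI+\mu\Omega_i)+W
\]
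is unit upper triangular and has least singular value at most $\eta$.
\end{lemma}

\begin{proof}
Let $H$ be the $n_0\times n_0$ matrix with $H_{jk}=1/(k-j)$ for $k>j$ and zeros elsewhere. Hilbert's inequality gives $\|H-H^T\|_2\le\pi$. Testing on a constant vector shows that the largest eigenvalue $\Lambda$ of $(H+H^T)/2$ is at least $\log n_0-1$.

Put $U=I-H/\Lambda$ and $S=(U-U^T)/2$. Take $n_0$ so large that $\|S\|_2\le\min(\eta,\theta)$. The matrix $U+U^T$ is positive semidefinite and singular. On its kernel $U$ agrees with $S$, which bounds the least singular value of $U$.

Now put $\Omega_i=-(a_i+b_i)I+v_iS/\theta$. Then
\[
a_iI+\mu\Omega_i=v_i(-I+\mu S/\theta),\qquad b_iI+\nu\Omega_i=v_i(I+\nu S/\theta).
\]
The sum over $i$ in the statement therefore equals $-\theta I+S+\mu\nu S^TS/\theta$. So the identity holds with
\[
W=\tfrac12(U+U^T)+\theta I-\mu\nu S^TS/\theta\succeq\tfrac\theta2I.\qedhere
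\]
\end{proof}

For an $n\times n$ matrix $K$, let $\mathcal S(K)$ be the symmetric matrix that agrees with $K$ on and below the diagonal. Dyadic splitting writes the strictly lower triangle as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $K$ with disjoint rows and disjoint columns. Hence
\begin{equation}\label{eq:trunc}
\|\mathcal S(K)\|_2\le(2\lceil\log_2n\rceil+1)\|K\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
I construct a chain with $\|P\|>10$ in a section of $N$. This contradicts Lemma \ref{lem:limit}, and hence \eqref{eq:assume}.

\emph{Step 1: adding small coordinates.} Take the pair of Lemma \ref{lem:pair}. For small $\delta>0$ put $M=\lceil\delta^{-3/2}\rceil$. Decompose the vector $(a+b,\delta\mathbf1_M;\alpha+\beta)\in\R^{p+M}\times\R$, where $\mathbf 1_M$ is the vector of ones. By symmetry the summands have the form
\[
z_\delta=(a^\delta,\mu_\delta\delta\mathbf1_M;\alpha_\delta),\qquad
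z^*_\delta=(b^\delta,\nu_\delta\delta\mathbf1_M;\beta_\delta),
\]
with $\mu_\delta,\nu_\delta\ge0$ and $\mu_\delta+\nu_\delta=1$. Since $\delta^2M\to0$, the Lipschitz property gives
\[
(a^\delta,b^\delta,\alpha_\delta,\beta_\delta)\to(a,b,\alpha,\beta),\qquad\rho_\delta:=\langle z_\delta,z_\delta^*\rangle\to1 .
\]
Pass to a sequence $\delta\to0$ along which $(\mu_\delta,\nu_\delta)\to(\mu,\nu)$. Apply Lemma \ref{lem:model} with
\[
\eta=\tfrac1{12}\min(\theta/2,\alpha\beta).
\]
Its matrices, of size $n_0$, are now fixed. Error terms below are in the spectral norm as $\delta\to0$, with constants that may depend on these fixed data.

\emph{Step 2: approximation by signs.} Let $\omega\ge1$ bound the moduli of all entries of the $\Omega_i$. Put $r=\lceil\omega/\delta\rceil$ and $n=n_0r$, so that $n$ is of order $1/\delta$. Let $J$ be the $r\times r$ orthogonal projection with all entries $1/r$.

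The entries of $\delta^{-1}\Omega_i\otimes J$ lie in $[-1,1]$. Let $\Sigma_i$ be an $n\times n$ matrix with zero diagonal whose other entries are independent signs with these means. The matrix $\Xi=\delta(\Sigma_i-\E\Sigma_i)$ has independent centered entries bounded by $2\delta$, so
\[
\E\|\Xi\|_2^4\le\E\operatorname{tr}\big((\Xi^T\Xi)^2\big)\le2n^3(2\delta)^4=O(1/n).
\]
The omitted diagonal contributes at most $\delta$. We can therefore fix the signs so that
\begin{equation}\label{eq:signs}
\delta\Sigma_i=\Omega_i\otimes J+O(n^{-1/4})\qquad(1\le i\le p).
\end{equation}

For small $\delta$ we have $M\ge p(n-1)$. Let $\Pi$ be a zero-one matrix with $n$ disjointly supported columns, each containing $M-p(n-1)$ ones. Define
\[
Y=\begin{pmatrix}a_1^\delta I+\mu_\delta\delta\Sigma_1\\ \vdots\\ a_p^\delta I+\mu_\delta\delta\Sigma_p\\ \mu_\delta\delta\Pi\end{pmatrix},\qquad
Y_*=\begin{pmatrix}b_1^\delta I+\nu_\delta\delta\Sigma_1\\ \vdots\\ b_p^\delta I+\nu_\delta\delta\Sigma_p\\ \nu_\delta\delta\Pi\end{pmatrix}.
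\]
The $k$th columns of $Y$ and $Y_*$ arise from $(a^\delta,\mu_\delta\delta\mathbf1_M)$ and $(b^\delta,\nu_\delta\delta\mathbf1_M)$ by padding and a common signed permutation.

\emph{Step 3: exact triangularity.} Put $K=Y_*^TY$. Its diagonal entries all equal $\rho_\delta-\alpha_\delta\beta_\delta$. By \eqref{eq:signs} and $\delta^2M=O(n^{-1/2})$,
\[
K=K_\delta\otimes J+\langle a^\delta,b^\delta\rangle\,I\otimes(I-J)+O(n^{-1/4}),
\]
where
\[
K_\delta=\sum_i(b_i^\delta I+\nu_\delta\Omega_i)^T(a_i^\delta I+\mu_\delta\Omega_i)\longrightarrow U-W .
\]
Define $\widetilde W=\rho_\delta I-\mathcal S(K)$ and $\widetilde U=K+\widetilde W$. Then $\widetilde W$ is symmetric with diagonal $\alpha_\delta\beta_\delta$, and $\widetilde U$ is exactly upper triangular with diagonal $\rho_\delta$.

We have $\mathcal S(K_\delta\otimes J)=\mathcal S(K_\delta)\otimes J$ and $\mathcal S(U-W)=I-W$. By \eqref{eq:trunc}, the error term in $K$ still tends to zero after $\mathcal S$ is applied. Using $\langle a,b\rangle+\alpha\beta=1$, we obtain
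\begin{align*}
\widetilde W&=W\otimes J+\alpha\beta\,I\otimes(I-J)+o(1),\\
\widetilde U&=U\otimes J+I\otimes(I-J)+o(1).
\end{align*}
Consequently $\widetilde W\succeq(12\eta-o(1))I$ and $\|\widetilde U^{-1}\|_2\ge1/\eta-o(1)$.

\emph{Step 4: the chain.} For small $\delta$, the matrix $B=(\widetilde W/(\alpha_\delta\beta_\delta))^{1/2}$ is well defined and its columns are Euclidean unit vectors. Put
\[
Z=\begin{pmatrix}Y\\ \alpha_\delta B\end{pmatrix},\qquad Z_*=\begin{pmatrix}Y_*\\ \beta_\delta B\end{pmatrix},
\]
with the last blocks in the $h$ coordinates. Each pair of corresponding columns is the image of $(z_\delta,z_\delta^*)$ under padding and a symmetry, so it is matched. Also $Z_*^TZ=\widetilde U$. After division by $\sqrt{\rho_\delta}$, the columns therefore form a chain. Its projection satisfies
\[
I-P=Z\widetilde U^{-1}Z_*^T .
\]
The projection onto the $h$ coordinates is a contraction for $N$, and on those coordinates $N$ is a multiple of $\|\cdot\|_2$. Hence the operator norm of $I-P$ for $N$ is at least the spectral norm of its lower right block:
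\[
\|I-P\|\ge\big\|\widetilde W^{1/2}\widetilde U^{-1}\widetilde W^{1/2}\big\|_2\ge12-o(1).
\]
So $\|P\|>10$ for small $\delta$, as required.
\end{proof}

\subsection{Rectangular and rank-revealing factorizations}

For a symmetric norm, adding zero rows to an input adds zero rows to its outputs. Theorem \ref{thm:sym} thus also gives tall matrices for which the ratio of the largest to the smallest value of $\|Qx\|/\|x\|$ is exponential in the number of columns.

Rank-revealing versions of the algorithm permute the columns \cite[Section 2.2]{At}. The standard pivoting rule selects the remaining column farthest from the current span. Multiplying $A_k$ by $\varepsilon^k>0$ leaves the outputs of Algorithm \ref{alg:qr} unchanged. For small $\varepsilon$ it makes this rule select the original order, for the scaled matrix and all nearby ones. Theorems \ref{thm:all} and \ref{thm:sym} therefore hold with this pivoting as well.

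\section{Limits of Numerical Experiments}

I report no experiments. The following bound shows that the growth in Theorem \ref{thm:sym} can begin far beyond any computable size.

\begin{theorem}[Delayed onset]\label{thm:delay}
Let $\|x\|^2=\|x\|_2^2+\varepsilon\|x\|_\infty^2$ on $\R^m$, with $\varepsilon>0$. If $\varepsilon(2\lceil\log_2m\rceil+1)\le\frac14$, then every output of every input has $\kappa(Q)\le2$.
\end{theorem}

\begin{proof}
Every norming functional of $Q_k$ has the form $Q_k+\varepsilon H_k$, where $H_{ik}=p_{ik}Q_{ik}$ for a probability vector $(p_{ik})_i$. Choose these functionals to form a chain with the columns of $Q$. By Jensen's inequality,
\[
\|H^Ty\|_2^2\le\sum_{i,k}p_{ik}Q_{ik}^2y_i^2\le\|Q\|_2^2\|y\|_2^2 .
\]
The matrix $(Q+\varepsilon H)^TQ$ is unit upper triangular, so applying $\mathcal S$ gives $Q^TQ+\varepsilon\mathcal S(H^TQ)=I$. By \eqref{eq:trunc}, $\|Q^TQ-I\|_2\le\frac14\|Q\|_2^2$. It follows that $\|Q\|_2^2\le\frac43$, and then that the eigenvalues of $Q^TQ$ lie in $[\frac23,\frac43]$. Thus $\kappa(Q)\le(1+\varepsilon)\sqrt2\le2$.
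\end{proof}

For $\varepsilon=10^{-3}$, every invertible matrix of order up to $10^{37}$ gives $\kappa(Q)\le2$. By Theorem \ref{thm:sym}, the worst case for this same norm still grows exponentially in $m$.

\section{Conclusions}

Specializing the norm can improve the worst-case bound of \cite{At} only within narrow limits. For any norm on $\R^m$, the worst-case condition number is at least exponential in the distance $d$ to Euclidean space, while classical QR in a suitable inner product achieves $d^2$. For a fixed symmetric sequence norm, the dependence on $m$ is exponential unless the norm is a multiple of $\ell^2$.

These results concern worst cases and do not conflict with the experiments on random inputs in \cite{At}. The exponent in Theorem \ref{thm:all} has the optimal order in $\tau$. I do not know whether its consequence $e^{cd}$ can be raised to $e^{cd^2}$, which the $\ell^1$ norm shows would be best possible.

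\end{document}
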